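# Escape analysis of a scale-invariant evolution strategy on the Rastrigin function: an $N^{3/2}$ population threshold and the decay of stagnating runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mu/\mu_I,\lambda)$-Evolution Strategy with constant normalized mutation strength $\sigma^*$ can stagnate on the $N$-dimensional Rastrigin function. This paper determines how such runs continue and which population size rules them out. The truncation ratio is fixed, $N$ is large, and $\sigma^*$ is at most a fixed fraction of the value at which progress on the sphere vanishes. Every run then converges almost surely, but the worst-case time has a threshold at $\mu\asymp N^{3/2}$. Below it, each such $\sigma^*$ has starting points that require $e^{\Omega(N)}$ generations. Above it, a suitable $\sigma^*$ gives linear convergence from every point. For $\sigma^*$ of the order of the limiting value, and two classes of starting points with distance $o(\sqrt N)$ and small mutation strength, the slow motion is computed. The squared distance eventually decays like $N$ divided by the logarithm of time, with an explicit constant. The results concern the stochastic algorithm itself, without a mean value approximation.

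**Keywords:** Evolution strategy, Rastrigin function, Population sizing, Metastability

## 1. Introduction

Evolution Strategies (ES) with large populations often locate the global optimizer of highly multimodal functions [8]. Omeradzic and Beyer [9] studied this ability on the Rastrigin function

$$f(\mathbf y)=\sum_{i=1}^N F(y_i),\qquad F(x)=x^2+A(1-\cos\alpha x),$$

for the scale-invariant $(\mu/\mu_I,\lambda)$-ES. Given a parent $\mathbf y$ with residual distance $R=\|\mathbf y\|$, this algorithm sets $\sigma=\sigma^*R/N$ and samples $\lambda$ offspring $\mathbf y+\sigma\mathbf z$ with independent standard normal vectors $\mathbf z$. The centroid of the best $\mu$ is the next parent.

Some of the runs in [9, Fig. 9] stagnate. As noted there, they have not converged locally, since $\sigma$ stays positive, and they are simply terminated. The question of this paper is what these runs would do next, and how large a population is needed for no such runs to exist.

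Let $c_\mu=c_{\mu/\mu,\lambda}$ be the expected mean of the $\mu$ largest of $\lambda$ standard normal variates. Let $\sigma_0^*$ be the positive zero of the sphere progress rate approximation $c_\mu\sigma^*/\sqrt{1+\sigma^{*2}/(2N)}-\sigma^{*2}/(2\mu)$, cf. [1]. Define

$$\kappa=(\sigma^*/\sigma_0^*)^2,\qquad \gamma=\sigma^{*2}/(\mu N),\qquad h=F''(0)=2+\alpha^2A.$$

Generation $g$ is said to occur at *time* $t=\gamma g$. Throughout, $A$, $\alpha$ and $\vartheta=\mu/\lambda\in(0,1)$ are fixed, and $F$ has non-global local minima. Two main results are obtained for large $N$.

The first is a population threshold (Theorem 3). If $\mu\le cN^{3/2}$ and $\kappa\le\bar\kappa<1$, some starting points require $e^{\Omega(N)}$ generations. If $\mu\ge CN^{3/2}$, a suitable $\sigma^*$ contracts $R^2$ in expectation by the factor $1-c/\sqrt N$ at every point.

The second describes the stagnation (Theorem 2). Suppose that $\kappa$ stays in a compact subset of $(0,1)$, $R^{(0)}=o(\sqrt N)$ and $\sigma^{(0)}=o(1)$. For the two classes of starting points specified there, both with many components outside the central well, one has after a transient and while $\ln t=o(N)$

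$$R^2\sim\Big(\frac{\sigma_0^*}{\sigma^*}\Big)^2\,\frac{H_1}{2+\alpha^2A}\,\frac{N}{\ln t}.\tag{1}$$

Here $H_1$ is the barrier that separates the first local minimum of $F$ from the origin. The misplaced components keep $\sigma$ large and so produce the fluctuations that carry them over the barrier. Each escape reduces these fluctuations and delays the next one.

The closest earlier results are the models in [9,10,12], which use normality or mean value approximations. They describe successful runs, a noise floor, and a population size of order $\sqrt N\ln N$ for a high success rate. The threshold $N^{3/2}$ concerns the stronger requirement of success from every point. Rigorous analyses give linear convergence on scaling-invariant functions [14] and near a local minimizer [5], and global convergence of related consensus-type schemes [3]. They do not provide escape times for the present algorithm. A Langevin description of an elitist ES with small mutations is derived in [16].

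Several ideas are borrowed. Arrhenius estimates [4] and exponential drift arguments [6] are classical, and search with a state-dependent noise level is studied in [2]. Inverse-logarithmic relaxation through self-reducing activity is a familiar heuristic for granular compaction [17].

Section 2 treats the quality gain distribution, and Section 3 the progress rate and its fluctuations. Sections 4 and 5 derive barrier crossing estimates and evolution equations. The decay law follows in Section 6 and the threshold in Section 7. Section 8 lists what remains open.

## 2. Landscape and quality gain distribution

Asymptotic statements refer to arbitrary sequences of parameters and states with $N\to\infty$, and are therefore uniform. The population may be bounded or unbounded, and in either case $c_\mu\asymp1$. Constants $c,C>0$ do not depend on $N$ or $\mu$. The standard normal density and distribution function are $\phi$ and $\Phi$. For standard sub-Gaussian estimates see [15].

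For $x>0$, $F'$ can be negative only where $\sin\alpha x<0$, and there it is strictly convex. It also increases under a shift by $2\pi/\alpha$. Hence $\{x>0:F'(x)<0\}$ consists of intervals $(b_j,m_j)$, $j=1,\dots,J$, and the barriers

$$H_j=F(b_j)-F(m_j)$$

are strictly decreasing. For $A=1$ and $\alpha=2\pi$ they are about $1.31$, $0.57$ and $0.085$. With $m_0=0$, the local minima form the set $\mathcal M=\{\pm m_j\}\subset[-\alpha A/2,\alpha A/2]$.

Outward barriers are higher. For $d_j=b_1+2\pi j/\alpha$, $0\le j\le J$, one has $F'>0$ on $(m_j,d_j)$ and

$$F(d_j)-F(m_j)\ge F(b_1)>H_1.\tag{2}$$

Furthermore $|F''|\le h$, and $xF'(x)\ge x^2$ outside $\mathcal Z=\{\pi/\alpha\le|x|\le\alpha A\}$.

The quality gain is $Q=\sum_iQ_i$ with $Q_i=F(y_i+\sigma z_i)-F(y_i)$. Its mean and variance are $E_Q$ and $D_Q^2$. Put $s_i=\sigma(|y_i|+\sigma)$ and $s^2=\sum_is_i^2$, so that $|Q_i|\le Cs_i(1+z_i^2)$. Call component $i$ *regular* if $|y_i|\le\max\{\sigma,\pi/(2\alpha)\}$. The equipartition assumption of [9] is replaced by the following condition, which will be verified along the run:

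$$\max_is_i=o(s),\qquad \sum_{i\text{ regular}}s_i^2\ge cs^2.\tag{3}$$

**Lemma 1.** *Under (3), $D_Q\asymp s$. The density $p$ of $Q$, or of any $Q-Q_i$, satisfies uniformly*

$$D_Q\,p(E_Q+D_Qx)=\phi(x)+o(1),\qquad |p'|\le C/D_Q^2.$$

**Proof.** Let $i$ be regular, let $n$ be the density of $\mathcal N(y_i,\sigma^2)$, and put $\chi_i(t)=\int e^{\mathrm itF}n\,dx$. For $\ell>0$, the set $|x|\le\ell$ contributes at most $C\ell/(|y_i|+\sigma)$. On $\{|x|>\ell\}\setminus\mathcal Z$, one integration by parts gives $C/(|t|\sigma\ell)$. The best $\ell$ makes the sum at most $C(s_i|t|)^{-1/2}$.

Since $\alpha^2A>2$, the functions $F''$ and $F'''$ have no common zero. Thus $\mathcal Z$ splits into finitely many intervals on which $|F^{(k)}|\ge c$ for $k=2$ or $k=3$. On any subinterval, van der Corput's lemma [13, Ch. VIII] bounds the integral by $C|t|^{-1/k}(\sup n+\int|n'|)$. By regularity the bracket is at most $C/(1+\sigma)$, and $s_i\le C(1+\sigma)^2$. Together with the trivial bounds, this gives $|\chi_i(t)|\le C(s_i|t|)^{-1/3}$.

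A characteristic function bounded in modulus by $b<1$ for $|t|\ge t_0$ is bounded by $1-(1-b^2)t^2/(8t_0^2)$ for $|t|<t_0$ [11, Ch. I]. Therefore

$$|\chi_i(t)|\le(1+s_i^2t^2)^{-c}.$$

Letting $t\to0$ gives $\operatorname{Var}Q_i\ge cs_i^2$, so $D_Q\asymp s$.

If $\max s_i\le\varepsilon s$, concavity of the logarithm bounds the product of the regular factors, with any one omitted, by $(1+\varepsilon^2s^2t^2)^{-c/\varepsilon^2}$. For small fixed $\varepsilon$ this is at most $C(1+s|t|)^{-4}$. Lyapunov's central limit theorem applies by (3). Fourier inversion and dominated convergence give both claims. □

## 3. Progress rate and fluctuations

Write one generation as $\boldsymbol\Delta=\mathbf y'-\mathbf y=-\boldsymbol\varphi+\boldsymbol\xi$ with $\mathrm E\boldsymbol\xi=0$. Define

$$a=\frac{c_\mu\sigma^2}{D_Q},\qquad T=\frac{D_Q}{2c_\mu\mu},\qquad F_\sigma'(x)=2x+\alpha Ae^{-\alpha^2\sigma^2/2}\sin\alpha x.$$

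Since $\sigma^2/\mu=2aT$, the quantity $T$ acts as a temperature. The leading term in part (a) below is the formula of [9, Eq. (96)]. Escape times also require exponential moments of the fluctuations neglected there.

**Theorem 1.** *Under (3), uniformly in $i$:*

*(a) $\varphi_i=a\,[F'_\sigma(y_i)+o(|y_i|)]$.*

*(b) $\ln\mathrm Ee^{\mathbf v\cdot\boldsymbol\xi}\le C\sigma^2\|\mathbf v\|^2/\mu$ for all $\mathbf v\in\mathbb R^N$.*

*(c) $\ln\mathrm Ee^{v\xi_i}=(1+o(1))\,\sigma^2v^2/(2\mu)$ if $\sigma v/\mu\to0$.*

**Proof.** Let $q$ be the $(\mu+1)$-th smallest quality gain, and $P$ the distribution function of $Q$ evaluated at $q$. Given $q$, the selected mutations in random order are independent normal vectors conditioned on $Q\le q$. The variable $P$ is the $(\mu+1)$-th of $\lambda$ uniform order statistics. In particular $\mathrm E[1/P]=1/\vartheta$ and $\mathrm E[\phi(\Phi^{-1}(P))/P]=c_\mu$.

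(a) With $p_i$ the density of $Q-Q_i$, reflection of $z_i$ gives

$$G_i(q):=-\mathrm E[z_i1_{Q\le q}]=\frac12\,\mathrm E\Big[z_i\int_{q-Q_i(z_i)}^{q-Q_i(-z_i)}p_i\Big].$$

The signed length of the interval is $4\sigma y_iz_i+2A\sin(\alpha y_i)\sin(\alpha\sigma z_i)$, of modulus at most $2h\sigma|y_iz_i|$. Lemma 1 yields, uniformly in $q$,

$$G_i=\frac{\sigma}{D_Q}\big[\phi(\Phi^{-1}(P))F_\sigma'(y_i)+o(|y_i|)\big],\qquad |G_i'|\le\frac{C\sigma|y_i|}{D_Q^2}.\tag{4}$$

Now use $\varphi_i=\sigma\mathrm E[G_i/P]$.

(b) Put $Y=\ln(\vartheta/P)$ and $W=\min\{|Y|,|Y|^{1/2}\}$. The variable $\ln(1/P)$ has the law of $\sum_{k=\mu+1}^\lambda E_k/k$ with independent standard exponentials. Bernstein's inequality gives $\mathrm Ee^{c\mu W^2}\le2$. Consequently, for $0\le\theta\le c$, $w\ge0$ and any variable with $|X|\le W+W^2$,

$$\ln\mathrm Ee^{\mu\theta(X-\mathrm EX)}\le C\mu\theta^2,\qquad \ln\mathrm E\exp(\mu\theta W^21_{W>w})\le C\theta e^{-cw^2}.\tag{5}$$

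For the first bound, split $X$ into a sub-Gaussian part bounded by $W$ and a subexponential part bounded by $W^2$. For the second, use $e^x-1\le xe^x$.

Let $\mathbf e$ be a unit vector and $M(P)=\mathrm E[\mathbf e\cdot\mathbf z\mid Q\le q]$. Taylor expansion of the conditional cumulant generating function gives

$$\mathrm E\exp\big(\mu\theta\,\mathbf e\cdot\boldsymbol\Delta/\sigma\big)=\mathrm E\exp\big(\mu\theta M(P)+\tfrac12\mu\theta^2\Gamma\big).\tag{6}$$

Here $\Gamma$ is the variance of $\mathbf e\cdot\mathbf z$ under $\mathcal N(\theta'\mathbf e,\mathbf I)$ conditioned on $Q\le q$, for some $\theta'\in[0,\theta]$. By Cauchy–Schwarz, the conditioning event has probability at least $P^2e^{-\theta^2}$. By Jensen's inequality, a standard normal variate conditioned on an event of probability $p$ has second moment at most $4\ln(\sqrt2/p)$. Thus, even without (3),

$$|M|\le C(1+W),\qquad 0\le\Gamma\le C(1+W^2).\tag{7}$$

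Lemma 1 gives $dq/dP\le CD_Q$ near $P=\vartheta$. Together with (4), this implies for all $P$

$$|M(P)-M(\vartheta)|\le C\omega\,|e^Y-1|,\qquad \omega=\frac{\sigma}{D_Q}\sum_i|e_iy_i|\le C.$$

Combined with (7), it gives $|M(P)-M(\vartheta)|\le CW$. Now (5), (6) and Cauchy–Schwarz prove (b) for $\theta=\sigma\|\mathbf v\|/\mu\le c$. For larger $\theta$, summing over all possible selections bounds the left side of (6) by $2^\lambda e^{\mu\theta^2/2}$. Since $|\mathrm EM|\le C$, this suffices.

(c) For $\mathbf e=\pm\mathbf e_i$ one has $\omega\to0$, so $|M(P)-M(\vartheta)|\le o(1)(W+W^2)$. The tilted conditional density of $z_i$ is a unit-variance normal density times a factor proportional to $P+O((1+z_i^2)s_i/s)$. Hence $|\Gamma-1|\le o(1)+CW^21_{W>w}$ for each fixed $w\ge1$. Insert these bounds in (6), using (5) from above and Jensen's inequality from below. Then let $w\to\infty$. □

## 4. Barrier crossing of a single component

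Put $\kappa_1=\sigma^*/(2c_\mu\mu)$, $\kappa_2=\kappa_1\sigma^*/\sqrt{2N}$ and $\kappa_0^2=\kappa_1^2+\kappa_2^2$. The definition of $\sigma_0^*$ gives, for $\kappa<1$,

$$\kappa^2=\kappa_1^2\kappa+\kappa_2^2,\qquad \kappa\le\kappa_0\le\sqrt\kappa.\tag{8}$$

In Sections 4–6, $\kappa$ stays in a compact subset of $(0,1)$. Since $\gamma\asymp\kappa_2/\sqrt N\asymp\mu\kappa_1^2/N$, one then has $c/N\le\gamma\le C/\sqrt N$.

Fix $r\le\pi/(4\alpha)$ such that $xF'(x)\ge h\sqrt{\kappa_0}\,x^2$ for $|x|\le2r$. Fix a smooth $u$ with $0\le u(x)\le x^2$, equal to $x^2$ for $|x|\le r$ and to $0$ for $|x|\ge2r$. Then $U=\sum_iu(y_i)$ is the part of $R^2$ located near the bottom of the central well.

A scale $\rho$ is *admissible* if $\rho\to\infty$, $\tau:=\rho/N\to0$ and $\sigma^*\sqrt\rho/N\to0$. For a constant $K$ define

$$\Lambda=\min\{\rho^{1/4},\sqrt{\ln N}\},\qquad \mathcal G=\{U\ge\rho/K,\ R^2\le K\rho,\ \|\mathbf y\|_\infty\le2\Lambda\}.$$

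On $\mathcal G$ all but $O(\rho)$ components are regular, (3) holds, $\sigma\to0$, and $U\le\|\nabla f\|^2\le h^2R^2$. Second order expansion of the $Q_i$ gives $D_Q^2\sim\sigma^2\|\nabla f\|^2+h^2N\sigma^4/2$. With $\beta=a/\gamma$, it follows that

$$\varphi_i=\gamma\beta[F'(y_i)+o(|y_i|)],\qquad \frac1{2\beta}\sim\Big(\kappa_1^2\frac{\|\nabla f\|^2}{R^2}+\kappa_2^2h^2\Big)^{1/2},\qquad T=\frac{R^2}{2\beta N}.\tag{9}$$

In particular $\beta\asymp1$, $T\asymp\tau$ and $\sigma^2/\mu=\gamma R^2/N\asymp\gamma\tau$.

**Proposition 1.** *Let $T_-\le T_+$ be of order $\tau$, and stop the run when it leaves $\mathcal G\cap\{T_-\le T\le T_+\}$. Fix $m\in\mathcal M$ and small $\varepsilon,\delta>0$. For large $N$ the following holds.*

*(a) Let $F'\neq0$ strictly between $m$ and a fixed point $d$. Let $y_i$ start on the side of $m$ opposite to $d$, or between them with $F(y_i)\le F(m)+\varepsilon$. It reaches or passes $d$ within time $t$ with probability at most*

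$$(1+t)\exp\big(-[F(d)-F(m)-C\varepsilon]/T_+\big).$$

*(b) Let $y_i$ start in a fixed bounded set, and let $H$ be the total ascent of $F$ on the way from $y_i$ to $m$. There is a constant $t_0$ such that, with probability at least $\exp(-[H+C\varepsilon]/T_-)$, within time $t_0$ either $y_i$ comes within $\delta$ of $m$ or the run is stopped.*

**Proof.** Let $\psi'$ be Lipschitz and constant near each of $\pm\infty$, and let $T_0\asymp\tau$. With derivatives evaluated at $y_i$,

$$\ln\mathrm E\exp\frac{\psi(y_i')-\psi(y_i)}{T_0}=\frac{\gamma\beta}{T_0}\Big[-\psi'F'+\frac T{T_0}\psi'^2+o(1+|y_i\psi'|)\Big].\tag{10}$$

Indeed, the increment of $\psi$ equals $-\psi'\varphi_i+(\psi'+O(\gamma))\xi_i+O(\gamma^2+\xi_i^2)$. Theorem 1(c) applies to the linear term, because $(\sigma/(\mu\tau))^2\le C/\rho$. By Theorem 1(b), $\ln\mathrm Ee^{p\xi_i^2/\tau}=O(\gamma)=o(\gamma/\tau)$ for every fixed $p$. Hölder's inequality, with exponent arbitrarily close to one on the linear term, removes the quadratic term in both directions.

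(a) Take $T_0=T_+$ and $\psi=(1-\varepsilon)(F-F(m))$ between $m$ and $d$. Extend $\psi$ by zero beyond $m$ and affinely beyond $d$. The bracket in (10) is negative where $\varepsilon\le\psi\le\psi(d)-\varepsilon$. Where $\psi\le\varepsilon$ it is at most $o(1)$, so the expected increase of $e^{\psi/T_+}$ is at most

$$e^{\varepsilon/T_+}(e^{\gamma\varepsilon/T_+}-1)\le\gamma e^{2\varepsilon/T_+}.$$

Stop when $\psi\ge\psi(d)-\varepsilon$ and apply Markov's inequality.

(b) Take $T_0=T_-$ and let $\psi$ increase towards $m$. For $|x-m|\ge\delta$, give it slope of modulus $\varepsilon+|F'|$ where $F$ ascends towards $m$, and $\varepsilon$ elsewhere. Interpolate the slope linearly in between. Then $\max\psi-\psi(y_i^{(0)})\le H+C\varepsilon$.

Outside the target, the bracket in (10) is at least $\varepsilon(\varepsilon+|F'|)/2$. Thus $\exp([\psi(y_i)-ct]/T_-)$ is a submartingale until arrival or stopping. If $p$ is the probability in question, optional stopping gives $1\le e^{(H+C\varepsilon)/T_-}(p+e^{-ct_0/T_-})$. Choose $t_0$ large. □

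## 5. Evolution equations

A sequence $w_g$ is said to have *speed $\dot w_g$ up to $\varepsilon$* if $\gamma|\dot w_g|\le\varepsilon$ and, for all $g<g'$,

$$\Big|w_{g'}-w_g-\gamma\sum_{k=g}^{g'-1}\dot w_k\Big|\le\varepsilon\,(1+\gamma(g'-g)).$$

**Lemma 2.** *Suppose in addition that $\dot w_g\le-2v$ whenever $w_g\in[p,p']$, where $v\ge\varepsilon$ and $\max\{p,w_0\}+3\varepsilon\le p'$. Then $w_g\le\max\{p,w_0-v\gamma g\}+3\varepsilon$.*

**Proof.** By induction all earlier values are at most $p'$. Sum the increments from the last earlier index with $w<p$, or from $0$ if there is none. □

Call a component *excited* if its distance from $\mathcal M$ exceeds $\delta$, and put

$$X_\delta=\sum_{i\text{ excited}}(1+y_i^2),\qquad V=\sum_i(|y_i|-\alpha A)_+^2,\qquad \bar b=(b_1+m_1)/2.$$

**Proposition 2.** *Fix $C_0$ and small $\delta,\varepsilon>0$. Start in $\mathcal G$ with $\|\mathbf y\|_\infty\le\Lambda$, and stop on leaving $\mathcal G$ or at time $e^{C_0/\tau}$. Let $t_1=e^{c_1/\tau}$ with any sufficiently small fixed $c_1>0$. With probability $1-o(\tau)$, the following holds up to and including the stopping time.*

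*(a) $\|\mathbf y\|_\infty\le(\max\{1/4,1-ct\}+\varepsilon)\Lambda$.*

*(b) Every step has $\|\boldsymbol\Delta\|^2\le C\gamma\rho$. Up to $\varepsilon\rho$, the speeds of $U$ and $R^2$ are*

$$R^2-\beta\,\nabla U\cdot\nabla f\qquad\text{and}\qquad R^2-2\beta\,\mathbf y\cdot\nabla f.\tag{11}$$

*(c) $V\le V^{(0)}+\varepsilon\rho$. At most $\varepsilon\rho$ initially unexcited components move farther than $2\delta$ from their minimum by time $2t_1$. Of the components starting with $|y_i|\ge\bar b$, all but a fraction $\tau$ satisfy this inequality throughout $[\varepsilon,2t_1]$.*

*(d) $X_\delta\le\varepsilon\rho$ from time $t_1$ on.*

**Proof.** Set $\boldsymbol\xi=0$ after stopping, and divide the run into blocks of $\lceil1/\gamma\rceil$ generations. There are $e^{o(N)}$ generations, so events of probability $e^{-cN}$ can be excluded in all of them. Constant multiples of $\varepsilon$ are absorbed by decreasing $\varepsilon$.

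(a) By Theorem 1(b), the partial sums of $\xi_i$ in a block exceed $x$ in modulus with probability at most $2e^{-cx^2/\tau}$. Since $\Lambda^2/\tau\gg\ln N+1/\tau$, this can be excluded for $x=\varepsilon\Lambda$, all $i$ and all blocks. Beyond $\Lambda/4$ the inward speed is at least $c\Lambda$, and Lemma 2 applies.

(b) First, except with probability $e^{-cN}$,

$$\big|\|\boldsymbol\Delta\|^2-\gamma R^2\big|\le\varepsilon\gamma\rho,\qquad \max_{|I|\le C\rho}\sum_{i\in I}\Delta_i^2\le\varepsilon\gamma\rho.\tag{12}$$

The second bound follows from $\|\boldsymbol\varphi\|^2=O(\gamma^2\rho)$ and Theorem 1(b), by a union bound over $e^{o(N)}$ index sets and net points. If $\lambda\le\varepsilon'N$ with $\varepsilon'$ small, the first follows from $\chi^2$-concentration and a union bound over at most $2^\lambda$ selections.

If $\lambda>\varepsilon'N$, then $P\ge\vartheta/2$ except with probability $e^{-cN}$. Given such $P$, the centered selected mutations $\tilde{\mathbf z}_k$ are independent and uniformly sub-Gaussian. Their squared norms all lie within $\varepsilon N$ of $N$, except with probability $C\mu e^{-cN}$, and $\mu=\sigma^{*2}/(\gamma N)\le CN^2$. Their partial sums satisfy

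$$\|\mathbf Z_k\|^2=\sum_{l\le k}\|\tilde{\mathbf z}_l\|^2+2\sum_{l\le k}\mathbf Z_{l-1}\cdot\tilde{\mathbf z}_l.$$

Stop the last martingale when its modulus reaches $\varepsilon\mu N$. Its total sub-Gaussian variance parameter is at most $C\mu^2N$, so this happens with probability at most $2e^{-c\varepsilon^2N}$. The conditional mean of $\boldsymbol\Delta$ has norm $O(\gamma R)$ by (4) and is negligible. This proves (12).

Now expand $\Psi\in\{U,R^2,V\}$ along one step. Only $O(\rho)$ components lie outside $[-r,r]$ before or after it. By (12), the second order remainder is $\gamma R^2+O(\varepsilon\gamma\rho)$ for $U$ and $R^2$, and $O(\varepsilon\gamma\rho)$ for $V$. The drift term is given by (9). Since $\|\nabla\Psi\|\le CR$, the partial sums of $\nabla\Psi\cdot\boldsymbol\xi$ in a block exceed $\varepsilon\rho$ in modulus with probability at most $2e^{-c\varepsilon^2N}$. This proves (11).

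(c) The same expansion shows that $V$ has speed at most $-2\beta V$. By Lemma 2, $V\le V^{(0)}+C\varepsilon\rho$ always, and $V\le C\varepsilon\rho$ after a bounded time.

Say that a component is *kicked* in a block if its partial noise sums there exceed a small constant $x=x(\delta,\varepsilon)$ in modulus. Lemma 2 shows that, without kicks:

- a component within $\delta$ (or $\delta/2$) of a minimum stays within $2\delta$ (or $\delta$);
- a component with $|y_i|\le\alpha A+1$ keeps $|y_i|\le\alpha A+2$;
- a component starting with $|y_i|\ge\bar b$ satisfies this from time $\varepsilon$ on, since its speed near $\bar b$ points outwards.

Any $n$ distinct components are all kicked, in prescribed blocks, with probability at most $(2e^{-c_2/\tau})^n$. To see this, fix the signs of the kicks. Apply Theorem 1(b) with the predictable vector whose $i$-th entry is $\pm cx/\tau$ during the prescribed block until the kick, and zero otherwise. On the event, the resulting exponential supermartingale reaches $e^{nc_2/\tau}$.

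For $n=\lceil\varepsilon\rho\rceil$ and $c_1<c_2/2$, the probability that $n$ components are kicked within $3t_1$ given blocks is therefore at most

$$\binom Nn\big(6t_1e^{-c_2/\tau}\big)^n\le e^{-cN}.\tag{13}$$

This gives the second claim of (c). The third follows from the single-component bound and Markov's inequality.

(d) For $t\ge t_1$, consider the window from the last block boundary before $t-t_1/2$ up to $t$. A component excited at time $t$ belongs to one of three groups.

1. It had modulus above $\alpha A+1$ at the start of the window. The bound on $V$ allows $C\varepsilon\rho$ of these.
2. It was kicked in the window. By (13) there are at most $\varepsilon\rho$ of these.
3. It stayed bounded by $\alpha A+2$ and never came within $\delta/2$ of $\mathcal M$.

Every point has a descending path to $\mathcal M$. By Proposition 1(b) with $H=0$, the third event has probability at most $(1-t_1^{-1/2})^{ct_1}$. Sum over all windows and apply Markov's inequality. With probability $1-o(\tau)$, at most $\varepsilon\rho$ components ever belong to this group. Finally, $X_\delta\le C\,\#\{\text{excited}\}+2V$. □

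## 6. Decay of stagnating runs

The *label* of a component is $\ell_i=\#\{j:b_j\le|y_i|\}$. Define

$$S_j=\sum_im^2_{\min\{j,\ell_i\}},\qquad S=S_J.$$

Thus $S_0=0$, and $S_j$ is the squared norm of the local minimizer obtained by emptying all wells beyond the $j$-th. If $R^2=O(\rho)$ and $X_{2\delta}=O(\delta\rho)$, expansion around the minima gives

$$R^2=S+U+O(\delta\rho),\quad \|\nabla f\|^2=h^2U+O(\delta\rho),\quad \nabla U\cdot\nabla f=2hU+O(\delta\rho).\tag{14}$$

Let $w_*=\kappa/(1-\kappa)$, and take $K$ large enough that $2/K\le w_*\le K/2$. Then fix a small $\eta$ and put $\delta=\eta^3$. The constants $C$ below do not depend on $\eta$. A state with admissible $\rho=S$ is *settled* if

$$\rho/K\le U\le K\rho,\qquad X_\delta\le\delta\rho,\qquad \|\mathbf y\|_\infty\le\Lambda.$$

A *stage* starts in a settled state and ends when $|S-\rho|\ge\eta\rho$. Primes denote values at its end.

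**Proposition 3.** *With probability $1-o(\tau)$, a stage ends in a settled state with $1-2\eta\le S'/\rho\le1-\eta$. Throughout the stage, (14) holds and $w=U/\rho$ satisfies*

$$|w-w_*|\le C\eta+(|w_0-w_*|-\eta t)_+.\tag{15}$$

*Its duration is at least $t_1$. With $T_0=hw_*\tau$ and $\mathcal E=T_0\ln(\text{duration})$, for $1\le j\le J$:*

*(i) $S_j'\le S_j+C\delta\rho$.*

*(ii) If $\mathcal E<H_j-C\eta$, then $S_j'\ge S_j-C\delta\rho$.*

*(iii) If $\mathcal E>H_j+C\eta$, then $S'\le S'_{j-1}+C\delta\rho$.*

**Proof.** Put $B=(H_1+F(b_1))/2$. Provisionally end the stage also at time $e^{B/T_0}$, or on leaving $\mathcal G$ taken with constant $4K$. Apply Proposition 2 with $\varepsilon$ much smaller than $\delta$. Parts (c) and (d) give $X_{2\delta}=O(\delta\rho)$ throughout, hence (14).

By (9) and (11), the speed of $w$ is

$$\frac{R^2}{\rho}\Big(1-\frac{x}{\sqrt{\kappa_1^2x+\kappa_2^2}}\Big)+O(\delta),\qquad x=\frac U{R^2}=\frac w{1+w}+O(\eta).$$

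By (8), the quotient in the bracket equals one at $x=\kappa$. Its logarithm has derivative at least $1/2$ with respect to $\ln x$. Lemma 2 therefore gives (15). Together with Proposition 2(a), this shows that $\mathcal G$ is not left.

Only $O(\delta\rho)$ labels change before $t_1$, so the stage lasts longer than $t_1$. From then on, $T=(1+O(\eta))T_0$ by (9). By (14) and $\|\boldsymbol\Delta\|^2\le C\gamma\rho$, one step changes $S$ by $O(\delta\rho)$, so $|S'-\rho|\le2\eta\rho$.

Choose $c_1$ such that $t_1\le e^{H_J/(2T_0)}$. Consider a component that is unexcited at time $t_1$, and apply Proposition 1 from then on with $T_\pm=(1\pm C\eta)T_0$. Except with probability $e^{-c(\eta)/\tau}$, three statements hold until the stage ends.

- Once $|y_i|\le m_j+\delta$, the value $|y_i|$ stays below $d_j$. This follows from part (a), (2) and the choice of $B$.
- If its label is at least $j$, it remains so for time $e^{(H_j-C\eta)/T_0}$. This is part (a) with $d=\pm b_j$.
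- Its label is below $j$ from time $e^{(H_j+C\eta)/T_0}$ on. Indeed, from $m_{k-1}<|y_i|<d_k$ the ascent to $\pm m_{k-1}$ is at most $H_k$. Repeat the trials of part (b) for each $k\ge j$ in descending order, using $H_k\le H_j$ and the first statement.

By Markov's inequality, with probability $1-o(\tau)$ at most $\delta\rho$ components violate one of these statements. This proves (i)–(iii).

By (iii) with $j=1$, one has $\mathcal E\le H_1+C\eta<B$, so the time limit is not reached. By (i), $S$ leaves its interval downwards. The final state is settled by (15) and Proposition 2(a),(d). □

**Theorem 2.** *Let $\kappa$ stay in a compact subset of $(0,1)$, and let $R^{(0)}=o(\sqrt N)$ and $\sigma^{(0)}=o(1)$. Write $L=\ln(\gamma g)$ and let $L_+=o(N)$. The following relations hold in probability, uniformly over $L_-\le L\le L_+$.*

*(a) Let $\mathbf m\in\mathcal M^N$ satisfy $\|\mathbf y^{(0)}-\mathbf m\|_\infty\to0$ and $\|\mathbf y^{(0)}-\mathbf m\|\asymp\|\mathbf m\|\to\infty$. If $L_-\to\infty$, then*

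$$\big(R^{(g)}\big)^2\sim\max_{1\le j\le J}\ \min\Big\{\frac{S_j(\mathbf m)}{1-\kappa},\ \frac{H_jN}{h\kappa L}\Big\}.\tag{16}$$

*(b) Let $\|\mathbf y^{(0)}\|_\infty\le\sqrt{\ln N}$, and let components of size $o(1)$ carry at least a fixed fraction of $(R^{(0)})^2$. Let $n\gg\ln^2N$ components satisfy $|y_i^{(0)}|\ge m_1$. If $L_-\gg N/n$, then*

$$\big(R^{(g)}\big)^2\sim\frac{H_1N}{h\kappa L}.$$

**Proof.** (a) The start is settled for large $K$. The argument works for any settled start, whose values $S_j$ are denoted by $\bar S_j$. Concatenate stages with scales $\rho_0,\rho_1,\dots$ until the scale falls below $\rho_{\min}$, where $1\ll\rho_{\min}\ll\min\{\rho_0,N/L_+\}$.

The scales decrease geometrically, so all stages obey Proposition 3 with probability $1-o(1)$. Their errors add up to at most $C\eta^2\rho_0$. This is below $\eta\bar S_j$ for $j\ge1$, because $\bar S_j\ge(m_1/m_J)^2\rho_0$. Let generation $g$ belong to stage $k$, and put $B_j=H_jN/(hw_*L)$ and $B_{J+1}=0$.

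*Upper bound.* Let $0\le j<J$ and suppose $\rho_k\ge(1+C\eta)\bar S_j$. By (i) and (iii), every stage up to the $k$-th has $\mathcal E\le H_{j+1}+C\eta$. The resulting bounds on the durations sum to at most twice the last one. Hence $\rho_k\le(1+C\eta)B_{j+1}$. Since also $\rho_k\le\bar S_J$,

$$\rho_k\le(1+C\eta)\min_{0\le j\le J}\max\{\bar S_j,B_{j+1}\}.$$

*Lower bound.* Fix $j\ge1$. Call a stage short if $\mathcal E<H_j-C\eta$, and long otherwise. By (ii), a short stage starts with $S-S_j\ge\eta\rho/2$. A long stage ends with $S'-S_j'\le C\delta\rho$, by (iii) for $j+1$, or trivially if $j=J$. So every stage after a long one is long.

If $\rho_k<(1-\eta)\bar S_j$, then by (ii) the earlier stages were not all short. Stage $k-1$ is then long, which gives $\rho_k\ge(1-C\eta)B_j$. Therefore

$$\rho_k\ge(1-C\eta)\max_{1\le j\le J}\min\{\bar S_j,B_j\}.$$

In particular, $\rho_{\min}$ is not reached before time $e^{L_+}$.

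Since $\bar S_j$ increases and $B_j$ decreases, the min-max and the max-min coincide. By (14) and (15), $R^2=(1+O(\eta))\rho_k/(1-\kappa)$ after a bounded initial time. Letting $\eta\to0$ proves (16).

(b) It suffices to reach, within time $e^{CN/n}$, a settled state with $S\ge cn$ and with $K$ independent of $\eta$. Start a *phase* at $\rho=R^2\gg\ln^2N$, with $U\ge R^2/K_1$ and $\|\mathbf y\|_\infty\le\sqrt{\ln N}$. End it when $R^2\le\rho/2$, or at time $2t_1$. Apply Proposition 2 both with $\delta$ and with $r/2$ in place of $\delta$. The following estimates do not depend on the constant defining $\mathcal G$.

By (9), $\beta\|\nabla f\|\le CR$. Also $\|\nabla U\|^2\le CU$, since $u\ge0$ has bounded second derivative. By (11), the speed of $R^2$ is $O(R^2)$, and that of $U$ is at least $R^2-CR\sqrt U$.

For large $K_1$, the quantity $U-2R^2/K_1$ therefore has speed at least $R^2/2$ whenever it is nonpositive. Moreover, $R^2\ge0.9\rho$ up to time $8/K_1$. Lemma 2 gives $U\ge\rho/(4K_1)$ throughout, and $U\ge R^2/K_1$ after that time.

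The choice of $r$ gives $\mathbf y\cdot\nabla f\ge h\sqrt{\kappa_0}\,U-h(R^2-U)$, and (9) gives $2\beta\ge(1-o(1))/(h\kappa_0)$. Hence $R^2$ has speed at most $-cR^2$ whenever $R^2-U\le c'R^2$. Proposition 2(c) with $r/2$ gives $R^2-U\le C\rho$, so $R^2\le C\rho$ by Lemma 2. Thus $\mathcal G$, with a large enough constant, is not left.

Suppose $R^2$ does not halve by time $2t_1$. Then $R^2-U>c'R^2$ at some time in $[t_1,2t_1]$. At the first such time, Proposition 2(a),(d) and (14) show that the state is settled with $S\asymp\rho$, and the procedure is stopped.

If $R^2$ halves first, a new phase can start, and at most a fraction $\tau$ of the components with $|y_i|\ge\bar b$ has been lost. The values of $\tau$ sum to $o(1)$, so at least $n/2$ such components remain and $\rho\ge cn$ in every phase. A settled state is therefore reached, within total time $e^{CN/n}$. □

Formula (16) alternates plateaus with arcs proportional to $1/L$, because the wells are emptied from the outside in. Its last arc is (1). There $T\sim h\kappa R^2/N\sim H_1/\ln t$, which has the form of Hajek's critical cooling schedule [7].

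Part (b) covers isotropic initialization $\mathbf y^{(0)}\sim\mathcal N(\mathbf 0,v\mathbf I)$ with $1/\ln N\ll v\ll\min\{1,N/\sigma^{*2}\}$. With probability tending to one, its hypotheses then hold with $n\ge Ne^{-m_1^2/v}$.

## 7. Population threshold

Stagnation is never permanent.

**Proposition 4.** *Let $\kappa\le\bar\kappa<1$. For sufficiently large $N$, $R^{(g)}\to0$ almost surely from every starting point.*

**Proof.** Fix $N$. As $R\to0$ or $R\to\infty$, $f(R\,\cdot)/R^2$ converges locally uniformly to a multiple of the sphere function. Ties have probability zero, so by dominated convergence $\mathrm E[R'^2]/R^2$ tends, uniformly in the direction, to its sphere value $q_N$.

Evaluate this limit at points with equal components and $R\to0$. There (3) holds, $2ha\sim\gamma/\kappa_0$, and Theorem 1(a),(c) gives $1-q_N\sim\gamma(1/\kappa_0-1)>0$. Hence $\mathrm E[R'^2]\le qR^2$, with $q<1$, outside some annulus $r_0\le R\le r_1$.

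From $R>r_1$ the run reaches $R\le r_1$ almost surely. From the annulus, all offspring fall into the ball $R<r_0$ with probability bounded below. From inside that ball, the supermartingale inequality shows that with probability at least $1-q$ the run stays there and converges. The convergence probability is thus bounded below over all states. By Lévy's zero-one law it equals one. □

**Theorem 3.** *For every $\bar\kappa\in(0,1)$ there are $c,C,s_0>0$ such that the following holds for large $N$.*

*(a) Let $\mu\le cN^{3/2}$, and let $\sigma^*>0$ be arbitrary with $\kappa\le\bar\kappa$. There is a starting point with $R^{(0)}\le\ln N$ from which, with probability at least $1/2$, $R^{(g)}\ge m_1/2$ for all $g\le e^{cN}$.*

*(b) Let $\mu\ge CN^{3/2}$ and $\sigma^*=s_0N$. Then $\kappa\le\bar\kappa$, and from every starting point*

$$\mathrm E\big[(R^{(g)})^2\big]\le(1-c/\sqrt N)^g\,(R^{(0)})^2.$$

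**Proof.** (a) If no $c$ works, there is a sequence of counterexamples with $N\to\infty$, $\mu=o(N^{3/2})$ and a horizon of $e^{o(N)}$ generations. Since $\kappa_2<1$, it has $\sigma^*=o(N)$. Pass to a subsequence on which $\kappa$ converges.

Suppose the limit is positive. Set $n$ components equal to $m_1$ and the others equal to $\sqrt{n/N}$, with $n\to\infty$ sufficiently slowly. Theorem 2(a) applies. Its proof gives $R^2\ge c\rho_{\min}\to\infty$ up to the horizon with probability $1-o(1)$, a contradiction.

Suppose $\kappa\to0$. Start at $\mathbf m=(m_1,0,\dots,0)$. Fix a small $r_0$ such that $F''\ge c$ within $r_0$ of $0$ and of $m_1$. On the shell $r_0/2\le\|\mathbf y-\mathbf m\|\le r_0$, the outward unit vector $\mathbf e$ satisfies $\mathbf e\cdot\nabla f\ge c$. Put $a_0=\min\{\sigma^*/N,N^{-1/2}\}$, so that $\gamma/a_0\asymp\kappa_0\to0$. It is claimed that

$$\ln\mathrm Ee^{N\mathbf e\cdot\boldsymbol\Delta}\le-cNa_0\ \text{ on the shell},\qquad \|\boldsymbol\Delta\|^2=o(a_0)\ \text{ on the ball},\tag{17}$$

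the latter except with probability $e^{-N}$. After passing to a further subsequence, there are two cases.

If $\sigma^*/\sqrt N\to\infty$, then (3) holds on the ball and $a\asymp a_0$. Theorem 1(a),(b) bounds the logarithm by $-cNa_0+CN\gamma$. With a net argument it also gives $\|\boldsymbol\Delta\|^2\le C(a_0^2+\gamma)$.

If $\sigma^*=O(\sqrt N)$, then $a_0\asymp\sigma$. A union bound over all selections gives $\|\boldsymbol\Delta\|^2\le C(\sigma^2+\gamma)$. Moreover,

$$(Q-E_Q)/\sigma=\nabla f\cdot\mathbf z+\frac\sigma2\sum_iF''(y_i)(z_i^2-1)+o_{L^2}(1).$$

The quadratic coefficients tend to zero and have bounded sum of squares. The explicit joint characteristic function shows that $(\mathbf e\cdot\mathbf z,(Q-E_Q)/D_Q)$ converges along subsequences to a normal pair with correlation $\varrho\ge c$. Hence $M(P)\to M_0(P)=-\varrho\,\phi(\Phi^{-1}(P))/P$, uniformly for $P$ bounded away from zero.

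By (7), $M\le M_0+o(1)(1+W^2)$, and $|M_0(P)-M_0(\vartheta)|\le CW$. Apply (5) and (6) with $\theta=\sigma N/\mu\to0$. The logarithm in (17) is at most $-(\varrho c_\mu-o(1))N\sigma$. This proves the claim.

On the shell, $\|\mathbf y'-\mathbf m\|\le\|\mathbf y-\mathbf m\|+\mathbf e\cdot\boldsymbol\Delta+\|\boldsymbol\Delta\|^2/r_0$. By (17), $e^{N\|\mathbf y-\mathbf m\|}$ is a supermartingale there, when killed on the exceptional event. An excursion into the shell starts at radius $r_0/2+o(1)$, so it leaves the ball with probability at most $e^{-Nr_0/3}$. A union bound over $e^{o(N)}$ generations gives a contradiction again.

(b) Choose $s_0\ge1$ with $\alpha^2Ae^{-\pi^2s_0^2/2}\le1$. Since $\sigma=s_0R\ge|y_i|$, all components are regular and $s_i\asymp\sigma^2$. Thus (3) holds at every $\mathbf y\ne\mathbf 0$, and $a\asymp N^{-1/2}$.

If $|y_i|\le\pi/\alpha$, then $y_i\sin\alpha y_i\ge0$. Otherwise $\alpha\sigma\ge\pi s_0$. In both cases $y_iF'_\sigma(y_i)\ge y_i^2$. Theorem 1 now gives

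$$\mathrm E[R'^2]=R^2-2\mathbf y\cdot\boldsymbol\varphi+\|\boldsymbol\varphi\|^2+\mathrm E\|\boldsymbol\xi\|^2\le R^2\big(1-a+O(a^2)+O(N/\mu)\big).$$

For large $C$ the right side is at most $(1-c/\sqrt N)R^2$. Finally, $\kappa\asymp N^{3/2}/\mu$, so $\kappa\le\bar\kappa$ for large $C$. □

## 8. Conclusion and outlook

For $\kappa\le\bar\kappa<1$ and large $N$, every run of the scale-invariant ES converges, so a measured success rate depends on the termination time. The worst-case time to reduce the distance by a fixed factor is $O(\sqrt N)$ generations above the population threshold $N^{3/2}$, for a suitable $\sigma^*$. Below the threshold, reaching the optimizer can take exponentially long. In the regime of Theorem 2, the population enters the decay law only through $\sigma^*/\sigma_0^*$ and the unit of time.

Several questions remain open. Theorem 2 does not cover the passage from a distant start through the region $R\asymp\sqrt N$, where the noise floor of [10] may intervene. Theorem 3 excludes $\kappa\to1$ and gives neither the threshold constant nor a matching upper bound $e^{O(N)}$. Finally, the results rely on the step-size rule $\sigma=\sigma^*R/N$. An adaptive step size can converge at a local minimizer [5], and it would be useful to know which practical rules retain the ability to escape.
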